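\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\usepackage[shortlabels]{enumitem}

\DeclareMathOperator{\nulls}{null}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\her}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\onem}{\mathds{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Adj}{\mathsf{A}}
\newcommand{\Lap}{\mathsf{L}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\AAA}{\mathbf{A}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\JJ}{\mathbf{J}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\PiPi}{\mathbf{\Pi}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
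\newcommand{\uu}{\mathbf{u}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\remend}{\hfill$\bullet$}
\allowdisplaybreaks

\title{Exact Gain Conditions for Solving Linear Equations with Separable Data over Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a directed network that must solve $(\sum_i A_i)x=\sum_i b_i$ when agent $i$ knows only $A_i$ and $b_i$. Srivastava and Cort\'es gave a continuous-time algorithm for this task. They proved exponential convergence assuming solvability, a null space condition, and a gain above a bound that blows up as the equation becomes ill-conditioned. For the same algorithm, we remove the first two hypotheses. We replace the third by a condition that, on every strongly connected digraph, is necessary and sufficient for convergence on all data within a given norm bound. We also find a closed-form gain bound that is independent of the conditioning and is attained on directed rings. In particular, given gains work for all data if and only if the essential phase of the Laplacian is at most $\pi/4$. Finally, a variant with one more tracking variable converges exponentially to a least-squares solution over time-varying unbalanced digraphs that are only jointly connected.
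\end{abstract}

\section{Introduction}\label{sec:intro}

In sensor fusion and network optimization, the matrix of a linear equation is often a sum of contributions held by different agents. A single contribution may be singular or indefinite, and may say nothing about the solution. When communication is one-directional, algorithms for such equations come with a requirement that some gain be large enough. The requirement is hard to use if it involves the spectrum of the sum, which no agent knows. It is also unclear whether it reflects a real instability or only the method of proof. This paper determines which requirement is actually needed.

\emph{Literature Review:} When each agent holds complete rows of the equation, exponentially convergent solvers are known for directed and switching graphs~\cite{MLM,SAH}, as are least-squares solvers for digraphs~\cite{Yang}. For sums of matrices, one can average the data entry by entry~\cite{XBL}, at the price of transmitting matrices. Other methods assume positive definite summands~\cite{LT} or two-hop bidirectional communication~\cite{SC-tcns}. The least-squares solvers in~\cite{HM,PA} treat block-partitioned data over undirected graphs. Gradient tracking over time-varying digraphs~\cite{NOS,NNN} requires a sum of locally known costs, which the squared residual here is not.

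The closest work, and the strongest we know for general summands over digraphs with vector messages, is that of Srivastava and Cort\'es~\cite{SC}. Their main result~\cite[Theorem V.1]{SC} covers fixed strongly connected digraphs. It assumes that a solution exists, that the null space of the sum lies in that of each summand, and that a gain exceeds a data-dependent bound. They conjecture that the null space condition can be dropped, and leave least squares and time-varying unbalanced graphs open.

Complex Laplacian eigenvalues are known to destabilize saddle-point dynamics~\cite{GC} and second-order consensus~\cite{TBS}. Those analyses decouple the Laplacian modes, which heterogeneous matrices $A_i$ prevent. We use instead the essential phase of a Laplacian, due to Qiu, Wang, Mao and Chen~\cite{QWMC}. Our sufficient condition combines a phase comparison, in the spirit of their small phase theorem, with a scalar reduction akin to the quadratic numerical range~\cite{LMMT}. Our exact condition uses Gram matrices and operator interpolation, as in performance estimation~\cite{BHG}. The time-varying design builds on push-sum~\cite{KDG}, the double tracking used in aggregative optimization~\cite{LXH}, and the small-gain analysis of~\cite{NOS}.

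\emph{Statement of Contributions:} Our main result, Theorem~\ref{thm:main}, concerns the unmodified algorithm of~\cite{SC} and contains~\cite[Theorem V.1]{SC}.\footnote{Norms are Euclidean or induced by the Euclidean norm unless stated otherwise. We write $\ii$ for the imaginary unit, $B^\her$ for the conjugate transpose, and $\lambda_2(B)$ for the least nonzero eigenvalue of $B\succeq0$. Arguments of complex numbers lie in $(-\pi,\pi]$. The vector $\xx=[x_1;\dots;x_n]$ stacks the agents' vectors. With $\one\in\real^n$ the vector of ones, $\onem=\one\otimes I_m$, $\JJ=\frac1n\onem\onem^\top$ and $\PiPi=I-\JJ$.} It proves the null space conjecture with no increase in the gain, and shows that an unsolvable equation leads to a certificate of unsolvability. It gives a closed-form gain bound that depends on the data only through $\max_i\|A_i\|$ and is optimal among bounds of its form. It characterizes, on each digraph, exactly the gains that work for all data within a norm bound, and identifies the digraphs on which no gain condition is needed. These include all digraphs without cycles longer than four. Theorem~\ref{thm:tv} then treats least squares over time-varying unbalanced digraphs, again with a gain condition independent of the conditioning.

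\section{Preliminaries}\label{sec:prelim}

We collect what is needed about digraphs, matrix completion, and perturbed linear systems.

\emph{Graph Theory:} Let $\G$ be a strongly connected digraph on $n\ge2$ nodes, without self-loops. Its adjacency matrix has $\Adj_{ij}>0$ if $(i,j)$ is an edge, in which case $i$ can read the state of $j$, and $\Adj_{ij}=0$ otherwise. The in-degree of $j$ is $\sum_i\Adj_{ij}$. The Laplacian is $\Lap=\mathsf D^{\rm in}-\Adj$, with $\mathsf D^{\rm in}$ the diagonal matrix of in-degrees, so $\one^\top\Lap=0$. Zero is a simple eigenvalue of $\Lap$, and the others have positive real part. There is a unique positive $\bar v$ with $\Lap\bar v=0$ and $\one^\top\bar v=1$. The graph is weight-balanced if $\Lap\one=0$. The matrix
\[
\M=\Lap\diag(\bar v)
\]
is the Laplacian of a weight-balanced digraph with the same edges as $\G$. Hence $\M+\M^\top\succeq0$, with null space spanned by $\one$. Define
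\[
\lambda=\tfrac12\lambda_2(\M+\M^\top),\qquad
\theta=\max_{\substack{z\in\cplx^n\setminus\{0\}\\ \one^\top z=0}}|\arg(z^\her\M z)|.
\]
The angle $\theta\in[0,\pi/2)$ is the \emph{essential phase} of the Laplacian~\cite[Section 7]{QWMC}. It vanishes for undirected graphs. Let $\Sigma=\{re^{\ii\phi}:r\ge0,\ |\phi|\le\theta\}$ and $\MM=\M\otimes I_m$. Since $\Sigma$ is a convex cone, all $\zz\in\cplx^{mn}$ satisfy
\begin{equation}\label{eq:sector}
\zz^\her\MM\zz\in\Sigma,\qquad \re(\zz^\her\MM\zz)\ge\lambda\|\PiPi\zz\|^2 .
\end{equation}
Also $\JJ\MM=\MM\JJ=0$. The following bound parallels a classical one for eigenvalues~\cite{KS}.

\begin{lemma}[Phase and cycle length]\label{lem:cycles}
If no simple directed cycle of $\G$ has length above $\ell$, then $\theta\le\pi/2-\pi/\ell$.
\end{lemma}
\begin{IEEEproof}
Balanced weights form a circulation, so $\M$ is a nonnegative combination of Laplacians of simple cycles. The Laplacian of a cycle of length $l$ is normal. Its nonzero eigenvalues $1-e^{2\pi\ii k/l}$ have arguments of modulus at most $\pi/2-\pi/l$. Its quadratic form therefore takes values in the convex sector of half-angle $\pi/2-\pi/\ell$, and so does that of $\M$.
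\end{IEEEproof}

\emph{Matrix Completion:} Parrott's theorem~\cite{Parrott} states that if the first block row and first block column of a $2\times2$ block matrix each have norm at most $a$, then the remaining block can be chosen so that the whole matrix has norm at most $a$. We use the following known consequence, cf.~\cite{KPJ,BHG}.

\begin{lemma}[Two-sided interpolation]\label{lem:interp}
Let $x,w,p,q\in\cplx^n$ satisfy $w^\her p=q^\her x$, $\|p\|\le a\|x\|$ and $\|q\|\le a\|w\|$. Then there is $B\in\cplx^{n\times n}$ with $Bx=p$, $B^\her w=q$ and $\|B\|\le a$.
\end{lemma}
\begin{IEEEproof}
If $x=w=0$, take $B=0$. If only $x$ vanishes, take $wq^\her/\|w\|^2$, and if only $w$ vanishes, take $px^\her/\|x\|^2$. Otherwise, use orthonormal bases beginning with $x/\|x\|$ in the domain and $w/\|w\|$ in the codomain. The two equations prescribe the first column and first row of $B$. These agree in their common entry and have norm at most $a$, so Parrott's theorem applies.
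\end{IEEEproof}

\emph{Perturbed Linear Systems:} The next facts are standard in asymptotic integration, cf.~\cite[Chapter 3]{CL}.

\begin{lemma}[Vanishing perturbations]\label{lem:pert}
Let $E$ be a real square matrix, and let $\Delta(t)$ and $d(t)$ be real, continuous and exponentially decaying.
\begin{enumerate}[(i)]
\item If $\nulls(E^2)=\nulls(E)$ and all nonzero eigenvalues of $E$ have negative real part, then each solution of $\dot u=(E+\Delta)u+d$ converges exponentially to a point of $\nulls(E)$.
\item If $E$ has an eigenvalue $\ii\omega$ with $\omega>0$, then some real solution of $\dot u=(E+\Delta)u$ does not converge.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In (i), $e^{Et}$ tends exponentially to a projection $P_0$ onto $\nulls(E)$. Variation of constants and Gr\"onwall's inequality show that $u$ is bounded. Hence $h=\Delta u+d$ decays exponentially, and $u(t)$ tends exponentially to $P_0(u(0)+\int_0^\infty h)$.

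In (ii), let $u_0$ be an eigenvector for $\ii\omega$, let $P_-$ be the spectral projection for the open left half-plane, and let $P_+=I-P_-$. As $t\to\infty$, $e^{Et}P_-$ decays exponentially and $e^{-Et}P_+$ grows at most polynomially. Thus, for large $t_0$, the right-hand side of
\begin{align*}
u(t)=e^{\ii\omega t}u_0&+\int_{t_0}^te^{E(t-r)}P_-\Delta(r)u(r)\,dr\\
&-\int_t^\infty e^{E(t-r)}P_+\Delta(r)u(r)\,dr
\end{align*}
is a contraction on the bounded continuous functions on $[t_0,\infty)$. Its fixed point is a solution equal to $e^{\ii\omega t}u_0+o(1)$, and it extends to $[0,\infty)$ by linearity. Its real or imaginary part does not converge.
\end{IEEEproof}

\section{Problem Formulation}\label{sec:prob}

Agent $i$ holds $A_i\in\real^{m\times m}$ and $b_i\in\real^m$, and the common goal is to solve
\begin{equation}\label{eq:problem}
Ax=b,\qquad A=\sum_{i=1}^nA_i,\quad b=\sum_{i=1}^nb_i .
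\end{equation}
We do not assume that a solution exists. Throughout, $a>0$ denotes a bound on the norms $\|A_i\|$, and $\AAA$ is block diagonal with blocks $A_i$. Given gains $\alpha,\beta,\gamma>0$, put $\kappa=n\beta$. The algorithm of~\cite{SC} is
\begin{subequations}\label{eq:alg}
\begin{align}
\dot\xx&=-\alpha\LL\VV\xx-\kappa\AAA^\top\yy,\\
\dot\yy&=\AAA\dot\xx-\gamma\LL\VV\yy,\\
\dot v&=-\Lap v,
\end{align}
\end{subequations}
where $\LL=\Lap\otimes I_m$ and $\VV=\diag(v)\otimes I_m$. A trajectory is \emph{admissible} if $v(0)=\frac1n\one$ and $[\xx(0);\yy(0)]$ lies in
\[
\mathcal S_b=\{[\xx;\yy]:\onem^\top\yy=\onem^\top\AAA\xx-b\}.
\]
The local choice $y_i(0)=A_ix_i(0)-b_i$ ensures the latter.

We say that~\eqref{eq:alg} \emph{succeeds} on given data if every admissible trajectory converges exponentially to a point $(\xx^*,\one\otimes y^*,\bar v)$ with the following properties.
\begin{enumerate}[(a)]
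\item If~\eqref{eq:problem} is solvable, then $y^*=0$ and $\xx^*=\one\otimes x^*$ with $Ax^*=b$.
\item Otherwise, $A^\top y^*=0$ and $b^\top y^*<0$.
\end{enumerate}
In case (b), every agent obtains a vector that proves unsolvability.

To recall the known result, define
\begin{gather*}
\QQ=\alpha\MM+\kappa\AAA^\top\JJ\AAA,\\
\QQ_{11}=\tfrac12(\QQ+\QQ^\top),\qquad \QQ_{12}=\tfrac12(\kappa I+\QQ^\top)\AAA^\top,\\
\bar\gamma=\max\Big\{0,\ \frac1\lambda\lambda_{\max}\Big(\frac{\QQ_{12}^\top\QQ_{12}}{\lambda_2(\QQ_{11})}-\kappa\AAA\AAA^\top\Big)\Big\}.
\end{gather*}
By~\cite[Theorem V.1]{SC}, the algorithm succeeds if~\eqref{eq:problem} is solvable, $\nulls(A)\subseteq\nulls(A_i)$ for all $i$, and $\gamma>\bar\gamma$.\footnote{As printed there, $\alpha$ multiplies only one of the two Laplacian terms of $\QQ_{11}$. We read it as multiplying both, as in~\cite[Theorem IV.4]{SC} and as the proof requires.}

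\begin{remark}[Dependence of $\bar\gamma$ on the conditioning]\label{rem:cond}
Let $A\ne0$ have least nonzero singular value $\sigma$, with right singular vector $u$, and take $a=\|\AAA\|$. Testing $\QQ_{11}$ on $\one\otimes u$ gives $\lambda_2(\QQ_{11})\le\beta\sigma^2/n$. Since $\QQ_{11}\succeq0$, we have $\|\QQ_{12}\|\ge\kappa a/2$. Therefore
\[
\bar\gamma\ge\frac{\kappa a^2}{\lambda}\Big(\frac{n^2}{4\sigma^2}-1\Big).
\]
So on any graph, even an undirected one, no fixed gains satisfy $\gamma>\bar\gamma$ for all data with $\|A_i\|\le a$. \remend
\end{remark}

\section{Gain Conditions over Weight-Balanced Networks}\label{sec:balanced}

Freezing $v$ at $\bar v$ in~\eqref{eq:alg} gives a linear system over the balanced Laplacian $\M$,
\begin{equation}\label{eq:lin}
\dot\xx=-\alpha\MM\xx-\kappa\AAA^\top\yy,\qquad
\dot\yy=\AAA\dot\xx-\gamma\MM\yy .
\end{equation}
If $\G$ is weight-balanced, this is the algorithm itself. The results of this section hold for the matrix $\M$ of any strongly connected $\G$. Write~\eqref{eq:lin} as $\dot\uu=\FF\uu$ with $\uu=[\xx;\yy]$. Since $\onem^\top\MM=0$, the range of $\FF$ lies in the subspace $\mathcal S_0$. Thus $\FF$ has the same nonzero eigenvalues as its restriction $\FF_0$ to $\mathcal S_0$. We call $\FF$ \emph{stable} if all of these have negative real part.

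\subsection{Equilibria}

We begin by showing that the zero eigenvalue causes no difficulty, whatever the data and gains. Let $\mathcal N=\{\one\otimes x:Ax=0\}$.

\begin{lemma}[Equilibria and the zero eigenvalue]\label{lem:equi}
The set $\mathcal S_b$ contains an equilibrium of~\eqref{eq:lin}. Each such equilibrium has the form $[\xx^*;\one\otimes y^*]$ and satisfies (a) and (b). Moreover, $\nulls(\FF_0^2)=\nulls(\FF_0)=\mathcal N\times\{0\}$.
\end{lemma}
\begin{IEEEproof}
The form $\xx^\top\QQ\xx=\alpha\xx^\top\MM\xx+\kappa\|\JJ\AAA\xx\|^2$ vanishes only on $\mathcal N$, and both $\QQ$ and $\QQ^\top$ vanish there. Hence
\begin{equation}\label{eq:nullQ}
\nulls(\QQ)=\nulls(\QQ^\top)=\nulls(\QQ_{11})=\mathcal N .
\end{equation}
The equilibria are the solutions of
\begin{equation}\label{eq:equi}
\alpha\MM\xx+\kappa\AAA^\top\yy=0,\qquad\MM\yy=0 .
\end{equation}
Those in $\mathcal S_b$ are thus given by $\yy=\JJ(\AAA\xx-\bb)$ and $\QQ\xx=\kappa\AAA^\top\JJ\bb$. The last right-hand side is orthogonal to $\mathcal N$, so a solution exists by~\eqref{eq:nullQ}.

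Let $[\xx^*;\one\otimes y^*]$ be such an equilibrium. Multiplying the first equation of~\eqref{eq:equi} by $\onem^\top$ gives $A^\top y^*=0$. Multiplying it by $\xx^{*\top}$ and using $\onem^\top\AAA\xx^*=ny^*+b$ gives
\[
\alpha\xx^{*\top}\MM\xx^*+\kappa n\|y^*\|^2=-\kappa b^\top y^*.
\]
So $b^\top y^*\le0$, and equality forces $y^*=0$, $\xx^*=\one\otimes x^*$ and $Ax^*=b$. Equality holds if $b$ is in the range of $A$. This proves (a) and (b). Taking $b=0$ gives $\nulls(\FF_0)=\mathcal N\times\{0\}$.

Finally, suppose $\FF[\xx;\yy]=[\ww;0]$ with $\ww\in\mathcal N$. Then $\ww=-\alpha\MM\xx-\kappa\AAA^\top\yy$ and $\AAA\ww=\gamma\MM\yy$. As $\ww^\top\MM=0$,
\[
\|\ww\|^2=-\kappa\yy^\top\AAA\ww=-\kappa\gamma\yy^\top\MM\yy\le0 .
\]
Thus $\ww=0$, which proves $\nulls(\FF_0^2)=\nulls(\FF_0)$.
\end{IEEEproof}

\subsection{Closed-Form Conditions}

Define
\begin{equation}\label{eq:gstar}
\gamma_*=\frac{\kappa a^2}{\lambda}\,g(\theta),
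\end{equation}
where $g$ is the continuous nondecreasing function
\[
g(\theta)=\begin{cases}
0,&0\le\theta\le\pi/4,\\
-\cos2\theta,&\pi/4\le\theta\le\pi/3,\\
\frac12(\sec\theta-1),&\pi/3\le\theta<\pi/2 .
\end{cases}
\]
This function arises as follows. For $\theta>\pi/4$ and $\pi/2-\theta<\phi\le\theta$, put
\[
G(\phi)=-\frac{\cos\phi\cos(\theta+\phi)}{\cos\theta}
=-\frac12-\frac{\cos(\theta+2\phi)}{2\cos\theta}.
\]
The maximum is attained when $\theta+2\phi=\min\{3\theta,\pi\}$, and so
\begin{equation}\label{eq:maxG}
\max_{\pi/2-\theta<\phi\le\theta}G(\phi)=g(\theta).
\end{equation}

\begin{theorem}[Stability independent of the conditioning]\label{thm:closed}
If $\|A_i\|\le a$ for all $i$ and $\gamma>\gamma_*$, then $\FF$ is stable for every $\alpha>0$.
\end{theorem}
\begin{IEEEproof}
Suppose $s\neq0$ is an eigenvalue with $\re s\ge0$. Since $\FF$ is real, we may assume $0\le\arg s\le\pi/2$. Note that $-s\notin\Sigma$. An eigenvector $[\xx;\yy]$ satisfies
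\begin{equation}\label{eq:eig}
(sI+\alpha\MM)\xx=-\kappa\AAA^\top\yy,\quad (sI+\gamma\MM)\yy=s\AAA\xx .
\end{equation}

We first reduce~\eqref{eq:eig} to a scalar equation. By~\eqref{eq:sector}, $sI+\gamma\MM$ is invertible, so $\xx\ne0$. Normalize $\|\xx\|=1$ and set $\ww=\PiPi\yy/s$. Applying $\JJ$ and $\PiPi$ to the second equation gives
\[
\yy=\JJ\AAA\xx+s\ww,\qquad(sI+\gamma\MM)\ww=\PiPi\AAA\xx .
\]
Let $p=\alpha\xx^\her\MM\xx+\kappa\|\JJ\AAA\xx\|^2\in\Sigma$. Multiplying the first equation of~\eqref{eq:eig} by $\xx^\her$ yields
\[
s+p+\kappa s(\AAA\xx)^\her\ww=0 .
\]
Since $-s\notin\Sigma$, we have $\ww\ne0$. Put $q=\gamma\ww^\her\MM\ww/\|\ww\|^2$ and $\zeta=s+q$. By~\eqref{eq:sector}, $q\in\Sigma$ and $\re\zeta\ge\re q\ge\gamma\lambda$. Also $\ww^\her\AAA\xx=\zeta\|\ww\|^2$, so $|\zeta|\,\|\ww\|\le a$ by the Cauchy--Schwarz inequality. With $k=\kappa|\zeta|^2\|\ww\|^2\in(0,\kappa a^2]$, we obtain
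\begin{equation}\label{eq:scalar}
sc=-p,\qquad c=1+k/\zeta .
\end{equation}

We now compare phases. Since $\im\zeta\ge\im q\ge-\tan\theta\,\re\zeta$, we can write $\zeta=|\zeta|e^{-\ii\phi}$ with $-\pi/2<\phi\le\theta$. As $\re c>0$, we have $p\ne0$ and
\[
\arg(-p)=\arg s+\arg c\in(-\pi/2,\pi).
\]
But $p\in\Sigma$ gives $|\arg(-p)|\ge\pi-\theta>\pi/2$. Hence $\arg(-p)\ge\pi-\theta$, and $\pi/2-\theta\le\arg c<\pi/2$. Consequently
\[
\re(e^{\ii\theta}c)=\cos\theta+\frac{k}{|\zeta|}\cos(\theta+\phi)\le0 .
\]
This forces $\phi>\pi/2-\theta$, which contradicts $\phi\le\theta$ if $\theta\le\pi/4$. If $\theta>\pi/4$, multiply the inequality by $|\zeta|\cos\phi/\cos\theta$ and use~\eqref{eq:maxG} to get
\[
\gamma\lambda\le\re\zeta\le kG(\phi)\le\kappa a^2g(\theta).
\]
This contradicts $\gamma>\gamma_*$.
\end{IEEEproof}

The estimates in this proof can all be tight at once.

\begin{proposition}[Tightness of $\gamma_*$]\label{prop:tight}
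Suppose $\mu=\lambda(1-\ii\tan\theta)$ is an eigenvalue of $\M$, and let $0<\gamma<\gamma_*$. Then there are $\alpha>0$ and $a'\in(0,a)$ such that, for $m=1$ and $A_1=\dots=A_n=a'$, the matrix $\FF$ has an eigenvalue $\ii\omega$ with $\omega>0$.
\end{proposition}
\begin{IEEEproof}
Here $\theta>\pi/4$. By~\eqref{eq:maxG} and continuity, there is $\phi\in(\pi/2-\theta,\theta)$ with $k:=\gamma\lambda/G(\phi)\in(0,\kappa a^2)$. Put
\[
a'=\sqrt{k/\kappa},\qquad\omega=\gamma\lambda(\tan\theta-\tan\phi)>0 .
\]
Then $\zeta:=\ii\omega+\gamma\mu=\gamma\lambda e^{-\ii\phi}/\cos\phi$. By the choice of $k$, $e^{\ii\theta}(1+k/\zeta)=\ii h$, where $h=\sin\theta+k\sin(\theta+\phi)/|\zeta|>0$. With $\alpha=\omega h/|\mu|$, this gives $\ii\omega(1+k/\zeta)=-\alpha\mu$. If $\xx$ is an eigenvector of $\M$ for $\mu$ and $\yy=\ii\omega a'\xx/\zeta$, then~\eqref{eq:eig} holds with $s=\ii\omega$.
\end{IEEEproof}

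The bound $\bar\gamma$ uses the particular data, so we keep it as an alternative. The next proof is the Lyapunov argument of~\cite{SC}, applied modulo $\mathcal N$.

\begin{proposition}[Removal of the null space condition]\label{prop:null}
For arbitrary data, $\FF$ is stable if $\gamma>\bar\gamma$.
\end{proposition}
\begin{IEEEproof}
Consider a trajectory of~\eqref{eq:lin} in $\mathcal S_0$. Let $\ee=\PiPi\yy$, and let $\ww$ be the orthogonal projection of $\xx$ onto $\mathcal N^\perp$. Then $\yy=\JJ\AAA\xx+\ee$, and by~\eqref{eq:nullQ},
\[
\dot\xx=-\QQ\ww-\kappa\AAA^\top\ee,\qquad\dot\yy=\AAA\dot\xx-\gamma\MM\ee .
\]
The derivative of $\frac12(\|\ww\|^2+\|\ee\|^2)$ is $\ww^\top\dot\xx+\ee^\top\dot\yy$, which is at most
\[
-\begin{bmatrix}\ww\\ \ee\end{bmatrix}^\top
\begin{bmatrix}\lambda_2(\QQ_{11})I&\QQ_{12}\\ \QQ_{12}^\top&\gamma\lambda I+\kappa\AAA\AAA^\top\end{bmatrix}
\begin{bmatrix}\ww\\ \ee\end{bmatrix}.
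\]
For $\gamma>\bar\gamma$, the Schur complement shows that this matrix is positive definite. Thus $\ww,\ee\to0$, and so $\dot\xx,\dot\yy\to0$. That is, $\FF_0e^{\FF_0t}\to0$, which implies stability.
\end{IEEEproof}

\subsection{An Exact Condition}

For $\omega>0$, define the $n\times n$ matrices
\[
S=\ii\omega I+\gamma\M,\qquad R=\frac{1}{\kappa\omega}(\ii\alpha\M-\omega I).
\]
We call $\omega$ \emph{critical} if there are Hermitian $n\times n$ matrices $X,W\succeq0$, not both zero, such that for all $i$,
\begin{subequations}\label{eq:sdp}
\begin{gather}
(SW)_{ii}=\overline{(RX)_{ii}},\label{eq:sdp-a}\\
(SWS^\her)_{ii}\le a^2X_{ii},\quad(RXR^\her)_{ii}\le a^2W_{ii}.\label{eq:sdp-b}
\end{gather}
\end{subequations}
After normalizing the trace of $X+W$ to one, this is a semidefinite feasibility problem. It involves only the graph, the gains and $a$, and its size does not depend on $m$.

\begin{theorem}[Exact stability region]\label{thm:exact}
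If no $\omega>0$ is critical, then $\FF$ is stable for all $m$ and all data with $\|A_i\|\le a$. If $\omega$ is critical, then $\ii\omega$ is an eigenvalue of $\FF$ for some such data with $m=2n$.
\end{theorem}
\begin{IEEEproof}
Substitute $s=\ii\omega$ and $\yy=\ii\omega\ww$ in~\eqref{eq:eig}. It follows that $\ii\omega$ is an eigenvalue if and only if there are $x_i,w_i\in\cplx^m$, not all zero, such that for all $i$,
\begin{equation}\label{eq:local}
\begin{aligned}
A_ix_i&=p_i,&\quad p_i&:=\textstyle\sum_jS_{ij}w_j,\\
A_i^\top w_i&=q_i,& q_i&:=\textstyle\sum_jR_{ij}x_j .
\end{aligned}
\end{equation}
For the Gram matrices $X_{ij}=x_j^\her x_i$ and $W_{ij}=w_j^\her w_i$, the conditions~\eqref{eq:sdp} read
\begin{equation}\label{eq:gram}
w_i^\her p_i=q_i^\her x_i,\quad\|p_i\|\le a\|x_i\|,\quad\|q_i\|\le a\|w_i\| .
\end{equation}
These follow from~\eqref{eq:local} when $\|A_i\|\le a$. So an eigenvalue $\ii\omega$ makes $\omega$ critical.

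Assume no frequency is critical. Fix data with $\|A_i\|\le a$, and let $\FF^{(\tau)}$ correspond to the matrices $\tau A_i$, for $0<\tau\le1$. By the above, $\FF^{(\tau)}$ has no nonzero imaginary eigenvalue. Its range lies in the corresponding subspace $\mathcal S_0$, which has codimension $m$. By Lemma~\ref{lem:equi}, its zero eigenvalue therefore has algebraic multiplicity $m+\dim\nulls(A)$ for every $\tau$. The remaining eigenvalues thus vary continuously and never meet the imaginary axis. For small $\tau$, they have negative real part by Theorem~\ref{thm:closed}. Hence they do at $\tau=1$.

Now assume $\omega$ is critical. Write $X$ and $W$ as Gram matrices of vectors $x_i,w_i\in\cplx^n$. By~\eqref{eq:gram} and Lemma~\ref{lem:interp}, there are $B_i$ with $B_ix_i=p_i$, $B_i^\her w_i=q_i$ and $\|B_i\|\le a$. Set
\[
A_i=\begin{bmatrix}\re B_i&-\im B_i\\ \im B_i&\re B_i\end{bmatrix},\qquad
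U=\begin{bmatrix}I\\-\ii I\end{bmatrix},
\]
with real and imaginary parts taken entrywise. Then $\|A_i\|=\|B_i\|$, $A_iU=UB_i$ and $A_i^\top U=UB_i^\her$. So the vectors $Ux_i$ and $Uw_i$ satisfy~\eqref{eq:local}.
\end{IEEEproof}

This criterion shows that the angle $\pi/4$ in Theorem~\ref{thm:closed} is the true boundary on every digraph, including those with non-normal Laplacians.

\begin{proposition}[Critical frequencies beyond $\pi/4$]\label{prop:beyond}
Let $\theta>\pi/4$. For all $\alpha,\beta,\gamma>0$, a critical frequency exists if $a$ is large enough.
\end{proposition}
\begin{IEEEproof}
For $\omega\ge0$, define a real-linear map $\Phi_\omega$ from pairs of Hermitian matrices to $\cplx^n$ by
\[
\Phi_\omega(X,W)_i=\big((\M+\tfrac{\ii\omega}{\gamma}I)W\big)_{ii}
-\overline{\big((\ii\M-\tfrac\omega\alpha I)X\big)_{ii}} .
\]
We claim that $\Phi_0$ maps the positive definite pairs onto $\cplx^n$. If not, their image is a proper convex cone and lies in a half-space. By continuity, there is then $d\in\cplx^n\setminus\{0\}$ with $\re(d^\top\Phi_0(X,W))\ge0$ for all $X,W\succeq0$.

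Take $X=0$ and $W=zz^\her$, where $z=t\one+u$ with $t\in\cplx$ and $u\in\cplx^n$. Since $\M\one=0$,
\[
\re\big(\bar t\,d^\top\M u+u^\her\diag(d)\M u\big)\ge0 .
\]
As $t$ and $u$ are arbitrary, $d^\top\M=0$. So $d=\delta\one$ with $\delta\ne0$. The pairs $(0,zz^\her)$ and $(zz^\her,0)$ now give, for all $z$,
\[
\re(\delta\,z^\her\M z)\ge0,\qquad\re\big(\ii\delta\,\overline{z^\her\M z}\big)\ge0 .
\]
Since $\M$ is real, $z^\her\M z$ takes both values $e^{\pm\ii\theta}$. Hence
\[
\re\delta\ge|\im\delta|\tan\theta,\qquad-\im\delta\ge|\re\delta|\tan\theta .
\]
With $\tan\theta>1$, this forces $\delta=0$. The contradiction proves the claim.

Thus $\Phi_0$ has a real-linear right inverse $\Gamma$, and $\Phi_0Z=0$ for some positive definite pair $Z$. For small $\omega>0$, the pair
\[
(X,W)=Z-\Gamma(\Phi_\omega\Gamma)^{-1}\Phi_\omega Z
\]
is well defined, positive definite, and in the null space of $\Phi_\omega$. So $(\kappa\omega X/\alpha,\,W/\gamma)$ satisfies~\eqref{eq:sdp-a}. Its diagonal entries are positive, so it also satisfies~\eqref{eq:sdp-b} for large $a$.
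\end{IEEEproof}

\section{Gain Conditions over Unbalanced Networks}\label{sec:unbalanced}

We return to the nonlinear dynamics~\eqref{eq:alg}. Both the positive and the negative results of Section~\ref{sec:balanced} carry over.

\begin{theorem}[Exact conditions for exponential convergence of~\eqref{eq:alg}]\label{thm:main}
Let $\G$ be a strongly connected digraph, and let $\alpha,\beta,\gamma,a>0$.
\begin{enumerate}[(i)]
\item The algorithm succeeds on any data with $\|A_i\|\le a$ for which
\[
\gamma>\min\Big\{\frac{n\beta a^2g(\theta)}{\lambda},\ \bar\gamma\Big\}.
\]
\item It succeeds on all data with $\|A_i\|\le a$, in all dimensions $m$, if and only if no $\omega>0$ is critical.
\item It succeeds on all data, of any norm and dimension, if and only if $\theta\le\pi/4$. In particular, this property does not depend on the gains.
\item Suppose $\lambda(1-\ii\tan\theta)$ is an eigenvalue of $\M$ and $\gamma<\gamma_*$. Then, for a suitable value of $\alpha$, the algorithm fails on a uniquely solvable scalar equation with $|A_i|\le a$.
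\end{enumerate}
In each case of failure, some admissible trajectory has no limit.
\end{theorem}
\begin{IEEEproof}
The function $v(t)$ is the same for all admissible trajectories. It satisfies $\one^\top v=1$ and tends to $\bar v$ exponentially. So $\uu=[\xx;\yy]$ obeys $\dot\uu=(\FF+\Delta(t))\uu$, where $\Delta(t)$ is linear in $v(t)-\bar v$ and decays exponentially. Since $\onem^\top\LL=0$, the range of $\Delta(t)$ lies in $\mathcal S_0$, and $\mathcal S_b$ is invariant.

Suppose $\FF$ is stable. By Lemma~\ref{lem:equi}, there is $\uu_0\in\mathcal S_b$ with $\FF\uu_0=0$. The difference $\tilde\uu=\uu-\uu_0$ evolves in $\mathcal S_0$ according to
\[
\dot{\tilde\uu}=(\FF_0+\Delta(t))\tilde\uu+\Delta(t)\uu_0 .
\]
By Lemmas~\ref{lem:pert}(i) and~\ref{lem:equi}, $\uu$ converges exponentially to an equilibrium of~\eqref{eq:lin} in $\mathcal S_b$, and this limit satisfies (a) and (b). So the algorithm succeeds.

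Suppose instead that $\FF$ has an eigenvalue $\ii\omega$ with $\omega>0$. Lemma~\ref{lem:pert}(ii) gives a solution of $\dot\uu=(\FF+\Delta(t))\uu$ in $\mathcal S_0$ with no limit. Adding it to an admissible trajectory gives another admissible trajectory, and the two cannot both converge.

Now (i) follows from Theorem~\ref{thm:closed} and Proposition~\ref{prop:null}, and (ii) from Theorem~\ref{thm:exact}. Part (iii) follows from (i) if $\theta\le\pi/4$, and from (ii) and Proposition~\ref{prop:beyond} otherwise. Part (iv) follows from Proposition~\ref{prop:tight}.
\end{IEEEproof}

The gain bound $\gamma_*$ is uniform over the data, but the rate of convergence in general is not. The rate is governed by the nonzero eigenvalues of $\FF$ and $\Lap$.

\begin{remark}[Information needed for tuning]
All positive gains work on undirected graphs. By Lemma~\ref{lem:cycles}, they also work on every strongly connected digraph with no simple cycle longer than four, whatever its weights. When $\theta>\pi/4$, it suffices that each agent's own matrix satisfy $\|A_i\|^2<\gamma\lambda/(n\beta g(\theta))$. No information about $A$ is required. \remend
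\end{remark}

\begin{remark}[Least squares with the same algorithm]
Run~\eqref{eq:alg} on the usual augmented system, with local data
\[
\hat A_i=\begin{bmatrix}I&A_i\\A_i^\top&0\end{bmatrix},\qquad\hat b_i=\begin{bmatrix}b_i\\0\end{bmatrix}.
\]
The summed equation for $[r;x]$ is $nr+Ax=b$, $A^\top r=0$. It is always solvable, and each solution has $x$ minimizing $\|Ax-b\|$. Since $\|\hat A_i\|\le1+a$, the agents converge exponentially to a common least-squares solution if $\gamma>n\beta(1+a)^2g(\theta)/\lambda$, whatever the rank of $A$. \remend
\end{remark}

\section{Distributed Algorithm over Time-Varying Unbalanced Networks}\label{sec:tv}

Let $\Adj(t)$ be piecewise continuous, with in-degrees at most $d$. Assume there are $T,\delta>0$ such that, for each $t\ge0$, the pairs $(i,j)$ with $\int_t^{t+T}\Adj_{ij}\ge\delta$ form a strongly connected digraph. The graph may be disconnected at every instant.

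In this setting $\Lap(t)v(t)$ need not tend to zero, so~\eqref{eq:alg} keeps disturbing an agreement among the agents. We therefore use the push-sum coupling
\[
(\mathbf K\uu)_i=\frac1{v_i}\sum_j\Adj_{ij}(t)v_j(u_i-u_j),\qquad\dot v=-\Lap(t)v,
\]
and add a variable $z_i$ that tracks the gradient $A^\top(Ax-b)$:
\begin{subequations}\label{eq:tv}
\begin{align}
\dot\xx&=-\mathbf K\xx-\beta\zz,\\
\dot\yy&=-\mathbf K\yy+\VV^{-1}\AAA\dot\xx,\\
\dot\zz&=-\mathbf K\zz+\VV^{-1}\AAA^\top\dot\yy .
\end{align}
\end{subequations}
Agent $i$ picks $x_i(0)$ freely and sets $v_i(0)=1/n$, $y_i(0)=n(A_ix_i(0)-b_i)$ and $z_i(0)=nA_i^\top y_i(0)$. It evaluates its three right-hand sides in order and transmits $3m+1$ scalars. As in~\eqref{eq:alg}, it needs its own in-degree. Define the network constants
\begin{gather*}
\varepsilon=(e^{-dT}\min\{1,\delta\})^{n-1},\quad\nu=\frac\varepsilon n,\quad\rho=\frac{\varepsilon}{(n-1)T},\\
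h=8/\rho,\qquad H=1+dh/\nu .
\end{gather*}

\begin{theorem}[Exponential convergence of~\eqref{eq:tv} to a least-squares solution]\label{thm:tv}
Let $\|A_i\|\le a$ for all $i$, and let $A\ne0$ have least nonzero singular value $\sigma$. If
\[
\chi:=\beta a^2hH^2/\nu^2<1/3,
\]
then each trajectory initialized as above satisfies $\|x_i(t)-x^*\|\le Ce^{-\beta\sigma^2t/2}$ for all $i$ and $t$, for some constant $C$ and some minimizer $x^*$ of $\|Ax-b\|$.
\end{theorem}
\begin{IEEEproof}
We first bound the mixing. The transition matrix $\Psi$ of $\dot v=-\Lap(t)v$ is column stochastic. Since $dI-\Lap\ge\Adj$ entrywise, the Peano--Baker series gives
\[
\Psi(t+T,t)\ge e^{-dT}\Big(I+\int_t^{t+T}\Adj\Big).
\]
In a product of such factors, each factor enlarges the set of nodes reached from a given node until all are reached. With $T'=(n-1)T$, all entries of $\Psi(t+T',t)$ are therefore at least $\varepsilon$. In particular $\varepsilon\le1/2$, and $v_i(t)\ge\varepsilon$ for $t\ge T'$. Since also $v_i(t)\ge e^{-dt}/n$, we have $\nu\le v_i(t)\le1$ for all $t$. Thus~\eqref{eq:tv} is linear in $(\xx,\yy,\zz)$ with bounded coefficients, and its solutions exist for all time.

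Each line of~\eqref{eq:tv} has the form $\dot\uu=-\mathbf K\uu+\ff$, which is equivalent to
\begin{equation}\label{eq:mass}
\tfrac{d}{dt}(\VV\uu)=-\LL(t)\VV\uu+\VV\ff .
\end{equation}
Its transition matrix is $\Theta\otimes I_m$, where $\Theta_{ij}(t,r)=\Psi_{ij}(t,r)v_j(r)/v_i(t)$. The matrix $\Theta$ is row stochastic, and $\Theta(r+T',r)\ge\varepsilon\one v(r)^\top$. Write $|\uu|=\max_i\|u_i\|$ and $\osc\uu=\max_{i,j}\|u_i-u_j\|$. Then $\Theta$ never increases $\osc$, and it contracts $\osc$ by the factor $1-\varepsilon$ over time $T'$. As $e^\varepsilon\le2$ and $\osc\ff\le2|\ff|$,
\[
\osc\uu(t)\le2e^{-\rho t}\osc\uu(0)+4\int_0^te^{-\rho(t-r)}|\ff(r)|\,dr .
\]

Let $\eta=\beta\sigma^2/2$. From $\sigma\le na\le a/\nu$ we get $\eta\le\chi/(2h)<\rho/2$. For a horizon $\tau$, let $\|\uu\|_\tau^2=\int_0^\tau e^{2\eta t}|\uu(t)|^2dt$, and use the same notation for scalar and $\real^m$-valued signals. We write $\lesssim$ for an inequality that holds up to an additive constant independent of $\tau$. Young's convolution inequality and the bound $|\mathbf K\uu|\le(d/\nu)\osc\uu$ give
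\[
\|\osc\uu\|_\tau\lesssim h\|\ff\|_\tau,\qquad\|\dot\uu\|_\tau\lesssim H\|\ff\|_\tau .
\]
Apply these to the three lines of~\eqref{eq:tv} in turn. With $Z=\|\zz\|_\tau$,
\begin{equation}\label{eq:chain}
\begin{aligned}
\|\osc\xx\|_\tau&\lesssim h\beta Z,&\|\dot\xx\|_\tau&\lesssim H\beta Z,\\
\|\osc\yy\|_\tau&\lesssim\tfrac{hH\beta a}{\nu}Z,&\|\dot\yy\|_\tau&\lesssim\tfrac{H^2\beta a}{\nu}Z,\\
\|\osc\zz\|_\tau&\lesssim\chi Z .
\end{aligned}
\end{equation}

Next consider $\bar x=\sum_iv_ix_i$, and define $\bar y$ and $\bar z$ likewise. By~\eqref{eq:mass} and the initialization,
\[
\dot{\bar x}=-\beta\bar z,\quad\bar y=\sum_iA_ix_i-b,\quad\bar z=\sum_iA_i^\top y_i .
\]
Let $\varphi(x)$ be $\frac12\|Ax-b\|^2$ minus its minimum value. Then $\bar z=\nabla\varphi(\bar x)+e$, where
\[
e=A^\top\sum_iA_i(x_i-\bar x)+\sum_iA_i^\top(y_i-\bar y).
\]
We have $\|e\|\le n^2a^2\osc\xx+na\osc\yy$. By~\eqref{eq:chain}, $n\le1/\nu$ and $H\ge1$, it follows that $\|e\|_\tau\lesssim2\chi Z$. Since $\|\nabla\varphi\|^2\ge2\sigma^2\varphi$,
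\begin{align*}
\tfrac{d}{dt}\varphi(\bar x)&=-\tfrac\beta2\big(\|\nabla\varphi(\bar x)\|^2+\|\bar z\|^2-\|e\|^2\big)\\
&\le-2\eta\varphi(\bar x)-\tfrac\beta2\big(\|\bar z\|^2-\|e\|^2\big).
\end{align*}
Multiplying by $e^{2\eta t}$ and integrating gives $\|\bar z\|_\tau^2\le2\varphi(\bar x(0))/\beta+\|e\|_\tau^2$. Therefore
\[
Z\le\|\bar z\|_\tau+\|\osc\zz\|_\tau\lesssim3\chi Z .
\]

As $3\chi<1$, $Z$ is bounded uniformly in $\tau$. So are $\|\dot\xx\|_\tau$, $\|\osc\xx\|_\tau$ and $\|\nabla\varphi(\bar x)\|_\tau$. The first bound and the Cauchy--Schwarz inequality give $\int_t^\infty|\dot\xx|\le Ce^{-\eta t}$, so $\xx$ converges at the stated rate. The other two bounds force the limit to be $\one\otimes x^*$ with $\nabla\varphi(x^*)=0$.
\end{IEEEproof}

The guaranteed exponent is half that of the centralized flow $\dot x=-\beta A^\top(Ax-b)$. The condition on $\beta$ is only sufficient, and we have not tried to optimize its network constants.

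\section{Examples}\label{sec:examples}

We evaluate the bounds in closed form on rings. First take $n\ge3$ nodes, with forward weight $c_1>0$ and backward weight $c_2\in[0,c_1]$. Then $\M=\Lap/n$ is normal, with eigenvalues
\[
\tfrac1n\big[(c_1+c_2)(1-\cos\tfrac{2\pi k}n)-\ii(c_1-c_2)\sin\tfrac{2\pi k}n\big].
\]
Among the nonzero ones, $k=1$ gives both the least real part and the largest angle. Hence
\[
\lambda=\frac{2(c_1+c_2)}n\sin^2\frac\pi n,\qquad\tan\theta=\frac{c_1-c_2}{c_1+c_2}\cot\frac\pi n,
\]
and Theorem~\ref{thm:main}(iv) applies. These rings realize every $\lambda>0$ and every $\theta\le\pi/2-\pi/n$, which is the full range allowed by Lemma~\ref{lem:cycles}. Thus $\gamma_*$ is the smallest sufficient gain bound that depends only on $n,\beta,a,\lambda$ and $\theta$.

Next take a one-directional ring with arbitrary positive weights, balanced or not. A circulation on it is constant, so $\M$ is a multiple of the unit-weight Laplacian, and $\gamma_*$ is again tight. Here $\theta=\pi/2-\pi/n$, so a gain condition is needed exactly when $n\ge5$. For unit weights and $n\ge6$,
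\[
\gamma_*=n^2\beta a^2\,\frac{1-\sin(\pi/n)}{4\sin^3(\pi/n)} .
\]

On this unit-weight ring, $\bar\gamma$ is off by an unbounded factor even for the perfectly conditioned data $m=1$, $A_i=a=1$. Indeed, $\lambda_2(\QQ_{11})\le\alpha\lambda$, and a diagonal entry shows that $\|\QQ_{12}\|^2\ge\frac14(\kappa+\alpha/n)^2\ge\kappa\alpha/n$. Hence $\bar\gamma\ge\frac\kappa\lambda(\frac1{n\lambda}-1)$ for every $\alpha$. With $c=1/\sin(\pi/n)\ge2$, this gives
\[
\frac{\bar\gamma}{\gamma_*}\ge\frac{c^2-2}{c-1}\ge c\ge\frac n\pi .
\]
For ill-conditioned data, the gap is unbounded on every fixed graph, by Remark~\ref{rem:cond}.

\section{Conclusions and Future Work}\label{sec:conclusions}

The algorithm of~\cite{SC} needs neither solvability nor a null space condition, and its gains can be chosen without regard to the conditioning of the equation. A gain condition is needed exactly when the essential phase of the network exceeds $\pi/4$. In that case we have described the admissible gains exactly and given a tight closed-form bound. A variant solves least-squares problems over jointly connected unbalanced networks. It remains open to find the exact worst-case rate inside the stability region, the exact region for a fixed dimension $m<2n$, and tight gain conditions for switching graphs and for discrete time.

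\end{document}
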